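\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\strip}{\mathbb{S}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Where the Cart Stops in\\Energy-Based Cart-Pole Swing-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy-plus-velocity swing-up law for the cart-pole never measures
the cart position, and its known drift bound grows linearly in time. We
ask where the cart stops. Suppose the velocity weight exceeds a
threshold, which is independent of the pumping gain, and the motion
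starts near the downward equilibrium. We prove that the cart then stops
at the point given by a first integral of the \emph{linearization} at
that equilibrium. The error consists of a term cubic in the initial
perturbation and a term exponentially small in the number of swings
that it takes to double a small amplitude. The cause is a cancellation
between successive swings that persists all the way to the homoclinic
orbit. For releases from rest, under an explicit condition on the
velocity weight, we also obtain a closed-form drift bound valid for all
time. For a published example it replaces a bound of $11.77$\,m by
$0.57$\,m and, given the reported LQR region of attraction, proves a
handoff that had been checked only by simulation.
\end{abstract}

\section{Introduction}

The cart-pole is a standard test problem in underactuated control. Its
swing-up is commonly solved in two stages: the energy of the pendulum
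is raised to the upright level~\cite{astrom}, and a linear regulator
then catches it. The catch succeeds only if the cart is in the right
place when the pendulum arrives.

Most designs secure this by using the cart position. Chung and
Hauser~\cite{chung} and Lozano et al.~\cite{lozano} regulate it together
with the energy, while Chatterjee et al.~\cite{chatterjee} and T\"urker
and Praly~\cite{turker} impose track limits. Yang et al.~\cite{yang}
instead add only the squared cart velocity to the Lyapunov function.
Jaffar~\cite{jaffar} derives the corresponding force law and studies
its convergence to the homoclinic orbit. The drift bound obtained there
is proportional to the elapsed time, so the handoff to the regulator is
checked on a simulated trajectory. It is not determined whether the
position converges, or to what.

Two other lines of work bear on this question. Chang and
Jeon~\cite{chang} show that a viscously damped cyclic coordinate
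returns to its initial value when the other coordinates come to rest.
Their proof uses an exact first integral, and the corresponding quantity
in our problem is not conserved. In analytic slow-fast systems,
adiabatic invariants can be conserved with exponential
accuracy~\cite{neishtadt84,su}. Those results need a frequency bounded
away from zero, and general averaging estimates near a separatrix are
much weaker~\cite{neishtadt17}. A swing-up lasts for infinite time and
ends on the separatrix.

We make two contributions for the law of~\cite{jaffar}, with pumping
gain $k$ and velocity weight $\mu$ (see Section~\ref{sec:system}).
(i)~For $\mu\ge4m^2g\ell$ and every release from rest, the cart position
converges and obeys an explicit bound for all time
(Theorem~\ref{thm:explicit}).
(ii)~When $\mu/(m^2g\ell)$ exceeds a constant depending only on $m/M$,
a cart that starts near the downward equilibrium stops at
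\begin{equation}\label{eq:physical}
 x_\infty\approx x_0+\frac{M}{k\mu}\,\dot x_0
   +\frac{2m^2g\ell^2}{\mu}\,\theta_0 ,
\end{equation}
up to a cubic term and an exponentially small term, for every $k>0$
(Theorem~\ref{thm:main} and Corollary~\ref{cor:local}). As the initial
perturbation tends to zero, the cart therefore returns to its starting
point with exponential accuracy. Each result yields a handoff guarantee
(Theorem~\ref{thm:handoff}).

\section{System Description and Closed-Loop Equations}
\label{sec:system}

A force $F$ acts on a frictionless cart of mass $M$ at position $x$. The
cart carries a point mass $m$ on a rod of length $\ell$, at angle
$\theta$ from the downward vertical. With
$\widetilde E=\frac12m\ell^2\dot\theta^2-mg\ell(1+\cos\theta)$, the law
of~\cite{jaffar} is
\[
 F=-k(\mu\dot x-m\ell\widetilde E\dot\theta\cos\theta)
   -m\sin\theta\,(\ell\dot\theta^2+g\cos\theta).
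\]
We measure length in units of $\ell$ and time in units of
$\sqrt{\ell/g}$. The dimensionless parameters are
\[
 \beta=\frac mM,\quad \nu=\frac{\mu}{m^2g\ell},\quad
 \kappa=\frac{km^2\ell\sqrt{g\ell}}{M},\quad \gamma=\kappa\nu .
\]
Write $v=\dot x$, $a=\ddot x$, $h=\dot\theta\cos\theta$ and
$D=1+\beta\sin^2\theta$, and let
$E=1+\cos\theta-\frac12\dot\theta^2$ be the energy \emph{deficit}. The
closed loop is
\begin{equation}\label{eq:loop}
 a=-\frac{\kappa}{D}(\nu v+Eh),\qquad
 \ddot\theta=-\sin\theta-a\cos\theta .
\end{equation}
It is invariant under $(x,\theta)\mapsto(-x,-\theta)$. With
$V=\frac12(E^2+\nu v^2)$ we have
\begin{equation}\label{eq:Vdot}
 \dot E=ah,\qquad \dot V=-Da^2/\kappa .
\end{equation}
We will also use
\begin{equation}\label{eq:S}
 S=\int_0^{\sin\theta}\frac{ds}{1+\beta s^2},\qquad \dot S=\frac hD .
\end{equation}

A \emph{release} is a solution of \eqref{eq:loop} with
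$v_0=\dot\theta_0=0$ and $0<|\theta_0|<\pi$. Unless stated otherwise,
$c$ and $C$ are positive constants that depend only on $\beta$ and may
change from line to line. The same convention applies to $O(\cdot)$ and
to $\asymp$, which denotes two-sided bounds.

\section{Cart Drift and Resting Position}

We first introduce a predictor of the resting position and bound its
total variation. We then show that its increments over successive
swings cancel, and finally apply both results to the switched
controller.

\subsection{A Drift Bound Valid for All Time}

\paragraph{Swing coordinates}
On $\{0<E<2\}$, where $|\theta|<\pi$, define $A\in(0,1)$ and $\varphi$ by
\[
 \sin(\theta/2)=A\sin\varphi,\qquad \dot\theta/2=A\cos\varphi .
\]
Put
\begin{gather*}
 p=E/2=1-A^2,\qquad \xi=\log(A^2/p),\\
 q=\cos(\theta/2)=(\cos^2\varphi+p\sin^2\varphi)^{1/2},\\
 H=h/A=2\cos\varphi\cos\theta,\\
 y=-\nu v/(EA),\qquad z=y-H,\qquad \zeta=\kappa z/D .
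\end{gather*}
The downward equilibrium corresponds to $\xi=-\infty$ and the homoclinic
orbit to $\xi=+\infty$. From \eqref{eq:loop} we get $a=EA\zeta$,
$\dot E/E=A^2\zeta H$ and $\dot A/A=-p\zeta H/2$. Hence
\begin{equation}\label{eq:swing}
\begin{aligned}
 \dot\xi&=-\zeta H,\\
 \dot\varphi&=\Omega\triangleq q+p\zeta\sin\varphi\cos\theta,\\
 \dot y&=-\frac{\gamma z}{D}
   \Bigl[1+\frac{yH}{\nu}\Bigl(A^2-\frac p2\Bigr)\Bigr].
\end{aligned}
\end{equation}

\begin{lemma}[\textsc{Invariant cone}]\label{lem:cone}
If $\nu\ge4$, every release satisfies $0<E\le E_0<2$ and
$\nu|v|\le2EA$ for all $t\ge0$, and $V(t)\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:Vdot}, $E\le\sqrt{2V}\le E_0<2$. While $E>0$ we have
$|H|\le2$ and $|A^2-p/2|\le1$. At $y=\pm2$ the bracket in
\eqref{eq:swing} is therefore nonnegative and $\pm z\ge0$, so
$|y|\le2$ persists. Then $\dot E/E$ is bounded, and $E$ cannot vanish.

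On an orbit contained in $\{\dot V=0\}$, both $v$ and $E$ are constant
and $E\frac{d}{dt}\sin\theta=-\nu v$. Since $\sin\theta$ is bounded,
$v=0$. Either $E=0$ or the orbit is an equilibrium, and no equilibrium
has $0<E<2$. LaSalle's principle~\cite{khalil} gives $V\to0$.
\end{proof}

\paragraph{A predictor of the resting position}
The linearization at the downward equilibrium has
$a=-\gamma v-2\kappa\dot\theta$, so it conserves
$x+v/\gamma+2\theta/\nu$. This is the right side of
\eqref{eq:physical}, and is an analogue of the damping-added momentum
of~\cite{chang}. We extend it by
\begin{equation}\label{eq:J}
 J=x+\frac v\gamma+\frac{E\sin\theta}{\nu},
\end{equation}
which equals $x$ when $V=0$. Since $v+Eh/\nu=-Da/\gamma$,
\begin{equation}\label{eq:Jdot}
 \dot J=a\sin\theta\Bigl(\frac h\nu-\frac{\beta\sin\theta}{\gamma}\Bigr).
\end{equation}

\begin{theorem}[\textsc{Explicit drift bound}]\label{thm:explicit}
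Let $\nu\ge4$ and $\kappa>0$. Let $\bar Q$ be the positive root of
\begin{equation}\label{eq:Q}
 Q^2=\frac8\pi\sqrt{1+\frac4\nu}\,
   \bigl[(1+\beta)(2+\gamma Q)+4\kappa Q\bigr],
\end{equation}
and put $\bar J=\bar Q\sqrt{4/\nu^2+\beta^2/\gamma^2}$. For every release
the limit $x_\infty=\lim_{t\to\infty}x(t)$ exists, and
\begin{align*}
 |x_\infty-x_0|&\le\bar J+1.3/\nu,\\
 \sup_{t\ge0}|x(t)-x_0|&\le\bar J+(2.6+1.54/\gamma)/\nu .
\end{align*}
\end{theorem}

\begin{proof}
Integrals are over $[0,T]$, and $o(1)$ refers to $T\to\infty$. Put
$Q=\int|a\sin\theta|$ and $I=\int E\sin^2\theta$.

\emph{Dissipation:} The function $R=\sqrt{2V}$ satisfies
$\dot R=-Da^2/(\kappa R)$ and $R(0)<2$. By Lemma~\ref{lem:cone},
$R\le E\sqrt{1+4/\nu}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:e1}
 Q^2\le I\int a^2/E\le2\kappa\sqrt{1+4/\nu}\;I .
\end{equation}

\emph{Energy balance:} By \eqref{eq:loop}--\eqref{eq:S},
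$Eh^2/D=-\dot E/\kappa-\nu v\dot S$. Integrate the last term by parts,
using $v_0=0$, $v\to0$ and $|S|\le|\sin\theta|$. This gives
\begin{equation}\label{eq:e2}
 \int Eh^2\le(1+\beta)(2/\kappa+\nu Q)+o(1).
\end{equation}

\emph{Virial identity:} For $b=\frac12(\theta+\sin\theta\cos\theta)$,
\[
 \frac{d}{dt}(E\dot\theta b)
 =Eh^2-Eb\sin\theta+ab\cos\theta\,(\dot\theta^2-E).
\]
The function $b-\frac\pi4\sin\theta$ vanishes at $0$ and $\pi/2$ and has
derivative $\cos\theta(\cos\theta-\frac\pi4)$. It is thus nonnegative on
$[0,\pi]$, and $b\sin\theta\ge\frac\pi4\sin^2\theta$. Also
$|b|\le2|\tan(\theta/2)|$ and $|\dot\theta^2-E|\le2(1+\cos\theta)$, so
the last term is at most $4|a\sin\theta|$. Therefore
\begin{equation}\label{eq:e3}
 \frac\pi4I\le\int Eh^2+4Q+o(1).
\end{equation}

By \eqref{eq:e1}--\eqref{eq:e3}, $Q^2$ is at most the right side of
\eqref{eq:Q} plus $o(1)$. Hence $\int_0^\infty|a\sin\theta|\le\bar Q$. As
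$|h|\le2|\cos\theta|$, \eqref{eq:Jdot} gives
$\int_0^\infty|\dot J|\le\bar J$. So $J$ converges, and $x-J\to0$ because
$V\to0$. The two bounds follow from \eqref{eq:J}, since
$E|\sin\theta|\le(1+\cos\theta)|\sin\theta|<1.3$ and
$\nu|v|\le4A(1-A^2)<1.54$.
\end{proof}

\subsection{Cancellation Between Successive Swings}

Theorem~\ref{thm:explicit} ignores the sign of $\dot J$, which the
reflection symmetry reverses. To exploit this we use the large
parameter and the weight
\begin{equation}\label{eq:N}
 N=\nu\Bigl(\gamma+\frac1\gamma\Bigr)\ge2\nu,\qquad w(\xi)=A^3p .
\end{equation}
For real $\xi$ we have $w\le e^{-|\xi|}$ and $|(\log w)'|\le3/2$.

\paragraph{The swing map}
With $K=320(1+4\beta)$, replace $y$ by
\begin{equation}\label{eq:u}
 u=\begin{cases}
   \gamma z/K,&\gamma\ge1,\\
   (y/\gamma-S/A)/K,&\gamma<1.
 \end{cases}
\end{equation}
Every release has $|u_0|\le2/K<1/4$. A \emph{swing} is the motion between
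consecutive turning points. Start at $\varphi=-\pi/2$ with data
$(\xi,u)$ and flow to $\varphi=\pi/2$. Let $G(\xi,u)$ be the increment of
$\xi$, let $-U(\xi,u)$ be the final value of $u$, and let $f(\xi,u)$ be
the increment of $\nu J$. By the reflection symmetry, the turning points
at times $t_0<t_1<\cdots$ are described by an orbit $(\xi_n,u_n)$ of
\[
 P(\xi,u)=\bigl(\xi+G(\xi,u),\,U(\xi,u)\bigr),
\]
and
\begin{equation}\label{eq:alt}
 J(t_n)-J(t_0)=\frac1\nu\sum_{j<n}(-1)^jf(\xi_j,u_j).
\end{equation}
Write $\strip_r=\{|\im\xi|<r\}$, and let $\disc$ be the open unit disc.

\begin{definition}[\textsc{Admissible data}]
Let $\eps>0$, $0<\sigma\le1/2$ and $\Lambda\ge1$. The functions $G,U,f$
are \emph{$(\eps,\sigma,\Lambda)$-admissible} if they are holomorphic on
$\strip_{1/8}\times\disc$, real at real points, and satisfy:
\begin{enumerate}
\item[(H1)] $|G|\le\Lambda\eps$, and every real orbit of $P$ has
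 $\xi_n-\xi_0\ge(n/\Lambda-\Lambda)\eps$;
\item[(H2)] $|U|\le\max\{\frac14,(1-\sigma)|u|\}$, and $\det P'<0$ at
 real points;
\item[(H3)] $|f|\le\Lambda w(\re\xi)$ and
 $|f(\xi,u)-f(\xi,0)|\le\Lambda\sigma w(\re\xi)$.
\end{enumerate}
\end{definition}

\begin{lemma}[\textsc{Uniform analyticity of the swing map}]
\label{lem:map}
There are $\nu_0,\Lambda$, depending only on $\beta$, such that for all
$\nu\ge\nu_0$ and $\gamma>0$ the swing map extends to
$(\eps,\sigma,\Lambda)$-admissible data with $\eps=1/N$ and
$\sigma=c\min\{1,\gamma\}$. During a real swing that starts with
$|u|<1$, we have $\Omega\asymp q$ and $|y|\le C\min\{1,\gamma\}$, while
$\xi$ varies by at most $C/\nu$ and $J$ by at most $Cw(\xi)/\nu$.
\end{lemma}

The proof is in Appendix~\ref{app:map}. Its main point is that the strip
keeps its width as $\xi\to+\infty$, although the period diverges. By
(H1), $N$ is comparable to the number of swings needed to double a small
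amplitude.

\paragraph{Summing the alternating series}
The next proof adapts to maps the slow-manifold iteration of
MacKay~\cite{mackay,kristiansen}, and then applies Euler's transformation
of an alternating series~\cite{hardy}. Both are truncated after order
$1/\eps$ steps, as in Neishtadt's method~\cite{neishtadt84}. Because $P$
reverses orientation, the exponent does not deteriorate when the
contraction $\sigma$ is weak.

\begin{lemma}[\textsc{Alternating sums}]\label{lem:sum}
There are $c,C>0$, depending only on $\Lambda$, with the following
property. For admissible data with $\eps\le c\sigma$, every real orbit
with $|u_0|\le1/4$ satisfies, for all $n$,
\[
 \Bigl|\sum_{j<n}(-1)^jf(\xi_j,u_j)\Bigr|
 \le C\bigl(w(\xi_0)+w(\xi_n)+e^{-c/\eps}\bigr),
\]
and the infinite series converges absolutely.
\end{lemma}

\begin{proof}
Here constants depend only on $\Lambda$. By (H1), a unit interval
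contains at most $C/\eps$ of the $\xi_j$. Thus
\begin{equation}\label{eq:sumw}
 \textstyle\sum_jw(\xi_j)\le C/\eps,
\end{equation}
which gives absolute convergence. On
$\strip_{1/16}\times\{|u|\le\frac12\}$, Cauchy's estimate bounds the
first two derivatives of $U$ by $C$, the first derivatives of $G$ by
$C\eps$, and $f_u$ by $C\sigma w(\re\xi)$.

\emph{Step 1 (nonresonance):} By (H2) and Rouch\'e's theorem, the
equation $u=U(\xi,u)$ has exactly one root $Y_0(\xi)$ in $|u|<1/2$. The
root is simple, so $Y_0$ is holomorphic. It is real on $\mathbb R$, and
$|Y_0|\le1/4$. Put $\lambda(\xi)=U_u(\xi,Y_0(\xi))$. Since
\[
 \det P'=(1+G_\xi)U_u-G_uU_\xi<0,
\]
we have $\lambda\le C\eps$ on $\mathbb R$. As $|\lambda'|\le C$, there is
$\rho=\rho(\Lambda)\in(0,1/64]$ with $|1-\lambda|\ge1/2$ on
$\strip_{4\rho}$.

\emph{Step 2 (an almost invariant graph):} Let $s=L\eps$, where
$L\ge2\Lambda$ is a large constant. We choose $L$ first and then take
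$\eps$ small. Put $\rho_j=4\rho-js$ and
$n_*=\lfloor\rho/s\rfloor-1$. Given $Y_j$ on $\strip_{\rho_j}$, define on
$\strip_{\rho_{j+1}}$
\begin{gather*}
 T_j(\xi)=\xi+G(\xi,Y_j),\qquad r_j=U(\xi,Y_j)-Y_j\circ T_j,\\
 \Delta_j=r_j/(1-\lambda),\qquad Y_{j+1}=Y_j+\Delta_j .
\end{gather*}
Initially $\sup|r_0|\le C_1\eps$, with $C_1$ independent of $L$. Suppose
$\sup|r_i|\le2^{-i}C_1\eps$ for all $i\le j$. Then
$|Y_i-Y_0|\le4C_1\eps$ and $|Y_i|\le1/2$ for $i\le j+1$. We have the
identity
\begin{align*}
 r_{j+1}={}&[U(\xi,Y_{j+1})-U(\xi,Y_j)-\lambda\Delta_j]\\
 &+[Y_j\circ T_j-Y_j\circ T_{j+1}]\\
 &+[\Delta_j-\Delta_j\circ T_{j+1}].
\end{align*}
The first bracket is at most $C\eps\sup|\Delta_j|$. For
$\xi\in\strip_{\rho_{j+2}}$, the points $\xi$, $T_j(\xi)$ and
$T_{j+1}(\xi)$ lie at least $s/2$ inside $\strip_{\rho_{j+1}}$. Cauchy's
estimate bounds each of the other brackets by
$C(\eps/s)\sup|\Delta_j|$. Hence
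\[
 \sup|r_{j+1}|\le C(\eps+1/L)\sup|r_j|\le\tfrac12\sup|r_j|,
\]
and the induction continues. Set $Y=Y_{n_*}$ and $T=T_{n_*}$. These are
holomorphic on $\strip_{3\rho}$ and real on $\mathbb R$, and
\begin{equation}\label{eq:graph}
 |Y|\le\tfrac12,\qquad |U(\xi,Y)-Y\circ T|\le Ce^{-c/\eps}.
\end{equation}

\emph{Step 3 (Euler's transformation):} Let
$\|\psi\|_r=\sup_{\strip_r}|\psi(\xi)|/w(\re\xi)$ and
$\nabla\psi=\frac12(\psi-\psi\circ T)$. Since $\log w$ is Lipschitz,
Cauchy's estimate gives, for $2\rho+s\le r\le3\rho$,
\[
 \|\nabla\psi\|_{r-s}\le(C/L)\|\psi\|_r\le\tfrac12\|\psi\|_r .
\]
Put $\hat f(\xi)=f(\xi,Y(\xi))$ and
$\Phi=\frac12\sum_{j<n_*}\nabla^j\hat f$. Then
$\Phi+\Phi\circ T=\hat f-\nabla^{n_*}\hat f$. On $\mathbb R$ we obtain
\begin{equation}\label{eq:cohom}
 |\Phi|+|\Phi'|\le Cw,\quad
 |\hat f-\Phi-\Phi\circ T|\le Ce^{-c/\eps}w .
\end{equation}

\emph{Step 4 (the actual orbit):} By (H2), $|u_j|\le1/4$ for all $j$. Let
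$d_j$ be the Poincar\'e distance in $\disc$ from $u_j$ to $Y(\xi_j)$. On
$|u|\le1/2$ this distance is comparable to the Euclidean one, so
$|\xi_{j+1}-T(\xi_j)|\le C\eps d_j$. The map $U(\xi,\cdot)$ sends $\disc$
into $(1-\sigma)\disc$. By the Schwarz--Pick lemma it contracts the
Poincar\'e distance by the factor $1-\sigma$. Using \eqref{eq:graph} and
$|Y'|\le C$ on $\mathbb R$,
\[
 d_{j+1}\le(1-\sigma+C\eps)d_j+Ce^{-c/\eps}.
\]
Since $\eps\le c\sigma$, it follows that
$d_j\le C(1-\sigma/2)^j+Ce^{-c/\eps}/\sigma$. Define
$b_j=f(\xi_j,u_j)-\Phi(\xi_j)-\Phi(\xi_{j+1})$. By \eqref{eq:cohom} and
the bound on $f_u$,
\[
 |b_j|\le Cw(\xi_j)\bigl((\sigma+\eps)d_j+e^{-c/\eps}\bigr).
\]
Now use $w(\xi_j)\le w(\xi_0)e^{C\eps j}$ for the geometric part of $d_j$,
and \eqref{eq:sumw} for the rest. After decreasing $c$, this gives
$\sum_j|b_j|\le Cw(\xi_0)+Ce^{-c/\eps}$. The sum in the statement equals
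$\Phi(\xi_0)-(-1)^n\Phi(\xi_n)+\sum_{j<n}(-1)^jb_j$, which proves the
lemma.
\end{proof}

\begin{theorem}[\textsc{Resting position}]\label{thm:main}
There are $\nu_0,c,C>0$, depending only on $\beta$, such that for all
$\nu\ge\nu_0$, all $\kappa>0$ and every release,
\begin{gather}
 \Bigl|x_\infty-x_0-\frac{2\theta_0}{\nu}\Bigr|
   \le\frac C\nu\bigl(|\theta_0|^3+e^{-cN}\bigr),\label{eq:main}\\
 \sup_{t\ge0}|x(t)-x_0|\le C/\nu .\label{eq:track}
\end{gather}
If moreover $|\theta_0|\le1$ and $0<E_*\le1/2$, the first time $T_*$ at
which $E=E_*$ satisfies
\begin{equation}\label{eq:time}
 T_*\asymp N\bigl(\log(2/|\theta_0|)+\log^2E_*\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Consider any solution that is at a turning point at time $t_0$, with
$0<E<2$ and $|u|\le1/4$. By symmetry assume $\varphi(t_0)=-\pi/2$. In
Lemma~\ref{lem:map} we have $\eps/\sigma\le C/\nu$, so
Lemma~\ref{lem:sum} applies once $\nu_0$ is large. The $n$th swing lasts
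\begin{equation}\label{eq:period}
 t_{n+1}-t_n=\int\frac{d\varphi}{\Omega}\asymp1+\max\{\xi_n,0\},
\end{equation}
so the swings cover $[t_0,\infty)$. By (H1), $\xi\to\infty$, and hence
$V\to0$. The bound on $y$ gives
\begin{equation}\label{eq:xJ}
 |x-J|\le CEA/\nu .
\end{equation}
By \eqref{eq:alt} and the two lemmas, $J$ converges and stays within
$C/\nu$ of $J(t_0)$. Since $w(\xi_n)\to0$,
\begin{equation}\label{eq:core}
 |x_\infty-J(t_0)|\le\frac C\nu\bigl(A(t_0)^3+e^{-cN}\bigr).
\end{equation}
For a release, take $t_0=0$. Then $A(0)\le|\theta_0|/2$ and
$J(0)=x_0+(1+\cos\theta_0)\sin\theta_0/\nu$, which gives \eqref{eq:main}
and \eqref{eq:track}.

Finally, $\xi$ must travel from $2\log\tan(|\theta_0|/2)<-1$ to
$\log(2/E_*-1)>1$. By (H1) it spends $\asymp N$ swings in each unit
interval. Summing \eqref{eq:period} gives \eqref{eq:time}.
\end{proof}

\begin{corollary}[\textsc{Arbitrary small perturbations}]
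\label{cor:local}
Let $\nu\ge\nu_0$ and $\kappa>0$, and write $X=(v,\theta,\dot\theta)$.
There are $r,L>0$, depending on $\beta,\nu,\kappa$, such that every
solution with $|X_0|\le r$ satisfies either $X\to0$ or $V\to0$. In both
cases $x_\infty$ exists and
\[
 \Bigl|x_\infty-x_0-\frac{v_0}{\gamma}-\frac{2\theta_0}{\nu}\Bigr|
 \le L|X_0|^3+\frac C\nu e^{-cN}.
\]
\end{corollary}

\begin{proof}
Assume $X_0\ne0$, and let $O(\cdot)$ depend on the gains. While
$\nu|v|>4EA$, we have $|Eh|\le\nu|v|/2$. By \eqref{eq:loop}, $|v|$ then
decays exponentially at rate at least $\gamma/(2+2\beta)$. For small $r$,
continuity keeps $E\ge1$, so $A\le\nu|v|/4$ and $X$ decays exponentially
too. By \eqref{eq:Jdot}, $\dot J=O(|X|^3)$. Thus $J$ changes by
$O(|X_0|^3)$ during this stage. Since
\[
 J(0)=x_0+v_0/\gamma+2\theta_0/\nu+O(|X_0|^3),
\]
we are done if the stage never ends.

Otherwise the solution reaches $|y|\le4$ with $X=O(|X_0|)$. For
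$\nu\ge8$ this cone is invariant, as in Lemma~\ref{lem:cone}, and
$\dot\xi$ is bounded on it. By \eqref{eq:udot} and \eqref{eq:B} below,
$|u|$ decays exponentially while it exceeds $1/4$. So $|u|\le1/4$ holds
permanently after a time bounded in terms of the parameters. By
\eqref{eq:small}, $\dot\varphi\ge1/2$ from then on while $X$ is small,
and a turning point follows within time $2\pi$. Gronwall's inequality
keeps $X=O(|X_0|)$ over these bounded times. Hence $J$ changes by
$O(|X_0|^3)$, and \eqref{eq:core} completes the proof.
\end{proof}

\paragraph{The law without the velocity term}
For $\mu=0$ the cart is observed in~\cite{jaffar} to coast at a constant
velocity. At low gain the same cancellation governs that velocity. At
high gain it fails, so for this law it is not an exact identity.

\begin{theorem}[\textsc{Terminal velocity}]\label{thm:zero}
Let $\nu=0$. There are $\kappa_0,\kappa_1>0$, depending only on $\beta$,
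such that a release has a terminal velocity $v_\infty$ in each of the
following cases.
\begin{enumerate}
\item[(a)] If $0<\kappa\le\kappa_0$, then
 $|v_\infty-2\kappa\theta_0|\le C\kappa(|\theta_0|^3+e^{-c/\kappa})$.
\item[(b)] If $\kappa\ge\kappa_1$ and $|\theta_0|\le1$, then
 $|v_\infty|\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Low gain:} The equations \eqref{eq:swing} hold with $y=0$. The
function $J_0=v+\kappa ES$ satisfies $\dot J_0=\kappa ahS$. On
$\strip_{1/4}$, the bounds \eqref{eq:basic} give
$\Omega=q(1+O(\kappa))$ and
\[
 \frac{d\xi}{d\varphi}=\frac{\kappa H^2}{D\Omega}=O(\kappa),\qquad
 \frac{dJ_0}{d\varphi}=O(\kappa^2w(\re\xi)).
\]
For real $\xi$ the first derivative is nonnegative, and it is at least
$c\kappa$ on $[0,\pi/12]$. Let $f$ be the increment of $J_0/\kappa^2$ over
a swing, and adjoin a dummy variable with $U=-u/2$. Lemma~\ref{lem:sum}
applies with $\eps=\kappa$ and $\sigma=1/2$. Since $v-J_0\to0$ and
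$J_0(0)=2\kappa\theta_0+O(\kappa|\theta_0|^3)$, (a) follows.

\emph{High gain:} Take $\theta_0<0$. The pendulum reaches $\theta=0$ with
$\dot\theta>0$. If $\dot\theta=\theta\in(0,\pi/4]$, then $E\ge1$ and
$\ddot\theta\ge\theta(\kappa/(2+2\beta)-1)>\dot\theta$. So
$\dot\theta>\theta$ persists up to $\theta=\pi/4$. Because
$d\log E/d\theta=-\kappa\dot\theta\cos^2\theta/D$, we have
$E\le2e^{-c\kappa}$ there. Until then $0<h\le2$, so
$\dot v=\dot E/h\le\dot E/2$. As $E_0>1.54$, at that time $v\le-3/4$.

Afterwards $E$ is nonincreasing and $\Omega=q(1+O(\kappa\sqrt E))>0$.
Each later swing crosses $|\theta|\le\pi/4$ with $|\dot\theta|\ge1$, and
so multiplies $E$ by at most $e^{-c\kappa}$. Also
$|\dot v|\le\kappa E|h|$, and $\int|h|\,dt\le4$ over a swing. The remaining
variation of $v$ is at most $C\kappa e^{-c\kappa}\le1/4$.
\end{proof}

\subsection{Handoff to the LQR}

The switched controller of~\cite{jaffar} engages an LQR permanently when
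the state first enters the box
\[
 \Sigma=\{|x|\le\delta_x,\ |v|\le\delta_v,\
   |\phi|\le\delta_\phi,\ |\dot\phi|\le\delta_\omega\},
\]
where $\phi=\theta-\pi$ modulo $2\pi$ and the thresholds are positive.
Below, $x_\infty$ refers to the unswitched system \eqref{eq:loop}.

\begin{theorem}[\textsc{Handoff guarantee}]\label{thm:handoff}
Suppose $\Sigma$ lies in the region of attraction of the LQR. The
switched controller drives the state to $(0,0,\pi,0)$ in each of these
cases:
\begin{enumerate}
\item[(a)] $\nu\ge4$, and the solution is a release with
 $|x_0|+\bar J+1.3/\nu<\delta_x$;
\item[(b)] $\nu\ge\nu_0$ and $\delta_x>Ce^{-cN}/\nu$, and $(x_0,X_0)$ is
 sufficiently small and off the stable set of the downward equilibria.
\end{enumerate}
Conversely, if $\nu\ge4$ and a release has $|x_\infty|>\delta_x$, then
for all sufficiently small $\delta_\phi,\delta_\omega$ it never switches.
\end{theorem}

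\begin{proof}
In both cases $V\to0$ and $|x_\infty|<\delta_x$, by the preceding
results. The $\omega$-limit set of $X$ is a nonempty compact invariant
subset of $\{v=E=0\}$. There the pendulum moves freely on the homoclinic
orbit, so the limit set contains the upright equilibrium. The last three
conditions defining $\Sigma$ thus hold at arbitrarily late times, and the
first holds at all late times. Hence the state enters $\Sigma$.

For the converse, choose $T$ with $|x|>\delta_x$ on $[T,\infty)$. By
Lemma~\ref{lem:cone}, $E$ has a positive minimum on $[0,T]$, whereas
$E\le\delta_\phi^2/2$ on $\Sigma$.
\end{proof}

\begin{remark}
The proof of \cite[Thm.~6]{jaffar} infers entry into $\Sigma$ from a
finite bound on the cart position. The converse above shows that a
comparison with $\delta_x$ is needed, and (a) and (b) provide it.
\end{remark}

\section{Numerical Evaluation}

We evaluate Theorem~\ref{thm:explicit} at the parameters stated
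in~\cite{jaffar}: $M=1$, $m=0.1$, $\ell=0.5$, $g=9.81$, $k=2$ and $\mu=1$,
in SI units. No trajectory is simulated.

\emph{Constants:} We have $\beta=0.1$, $\nu\approx20.39$,
$\gamma\approx0.4515$ and $\kappa\approx0.02215$. These give
$\bar Q<3.422$ and $\bar J<0.829$.

\emph{Drift:} For every release angle, $|x_\infty-x_0|<0.447$\,m, and
$|x(t)-x_0|<0.57$\,m throughout the swing-up. The bound in~\cite{jaffar}
is $11.77$\,m and uses an observed switching time.

\emph{Containment:} The region of attraction reported in~\cite{jaffar}
is the sublevel set at $25.85$ of a quadratic form with largest
eigenvalue $122.7$. Take $\delta_x=0.45$ and the other three thresholds
equal to $0.05$, in SI units. Then
\[
 122.7\,(0.45^2+3\cdot0.05^2)<25.77<25.85,
\]
so $\Sigma$ lies in that region. Given this reported region, which we
have not recomputed, Theorem~\ref{thm:handoff}(a) certifies swing-up and
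stabilization for every release with $x_0=0$.

\section{Conclusion}

For a large velocity weight and a start near the downward equilibrium,
the linearization predicts where the cart stops, up to a cubic term and
an exponentially small term. This holds for every pumping gain, although
the motion is fully nonlinear and the controller does not use the
position. We have not computed $\nu_0$, $c$ or $C$, so the numerical
certificate rests on the explicit bound of Theorem~\ref{thm:explicit}.
The exponential estimate is an upper bound. Its best exponent and a
matching lower bound remain open.

\appendices
\section{The Swing Map: Complex Estimates and Proof of
Lemma~\ref{lem:map}}\label{app:map}

We keep $\varphi$ real and let $\xi\in\strip_{1/4}$ and $u$ be complex.
All quantities extend holomorphically through $p=1/(1+e^\xi)$,
$A^2=e^\xi p$, $\cos\theta=2q^2-1$ and $\sin\theta=2Aq\sin\varphi$, with
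principal square roots. Identities between them extend by analytic
continuation. Throughout, $\nu$ is large in terms of $\beta$ alone.

\subsection{Elementary bounds}

If $\im\xi\ge0$, then $\arg A^2\in[0,\im\xi]$, while $\arg p$ and
$\arg q^2$ lie in $[-\im\xi,0]$. The case $\im\xi<0$ is conjugate. So
$\sin^2\theta$ and $D$ have argument at most $1/4$ in absolute value, and
$|\arg q|\le1/8$. Moreover $|q|^2\ge\max\{\cos^2\varphi,\re p\}$. It
follows that
\begin{equation}\label{eq:basic}
\begin{gathered}
 |A|,|p|,|q|\le1,\qquad 1\le|D|\le1+4\beta,\\
 |p|\le2|q|^2,\quad |H|\le6|q|,\quad |S/A|\le2|q|,\\
 |H_\varphi|\le10,\quad |H_\xi|\le4,\quad |A^3p|\le Cw(\re\xi).
\end{gathered}
\end{equation}

Differentiating \eqref{eq:u} with \eqref{eq:S} and \eqref{eq:swing} gives
\begin{equation}\label{eq:udot}
 \dot u=-\frac\gamma D(u+B).
\end{equation}
For $\gamma\ge1$,
\begin{align*}
 B=\frac{DqH_\varphi}{K}+\frac u\nu\Bigl[&yH\Bigl(A^2-\frac p2\Bigr)\\
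   &+pH_\varphi\sin\varphi\cos\theta-HH_\xi\Bigr],
\end{align*}
and for $\gamma<1$,
\[
 B=\frac{S}{KA}
  +\frac{zH}{\nu}\Bigl[u\Bigl(A^2-\frac p2\Bigr)+\frac{AS}{K}\Bigr].
\]
In each case the first term is at most $|q|/32$ in modulus. If
$|y|\le K+6$, the second is at most $C|q|(1+|u|)/\nu$. Therefore
\begin{equation}\label{eq:B}
 |B|\le\tfrac1{16}|q|\max\{1,|u|\}\quad\text{if }|y|\le K+6 .
\end{equation}

Put $\hat\gamma=\min\{1,\gamma\}$ and suppose $|u|\le1$. By
\eqref{eq:u}, $|y|\le(K+6)\hat\gamma$ and
\begin{equation}\label{eq:z}
 |z|\le\begin{cases}C|u|/\gamma,&\gamma\ge1,\\
   C(\gamma|u|+|q|),&\gamma<1.\end{cases}
\end{equation}
Hence $|\zeta|\le C\hat\gamma/\nu$, and by \eqref{eq:basic},
\begin{equation}\label{eq:small}
 \Omega=q\bigl(1+O(\hat\gamma/\nu)\bigr),\qquad
 \Bigl|\frac{d\xi}{d\varphi}\Bigr|\le\frac{C\hat\gamma}{\nu}.
\end{equation}

\subsection{Holomorphy and contraction}

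Use $\varphi\in[-\pi/2,\pi/2]$ as the independent variable. Then
$du/d\varphi=-\Gamma(u+B)$ with $\Gamma=\gamma/(D\Omega)$. We have
$|\arg\Gamma|\le\pi/3$ and $|\Gamma|\asymp\gamma/|q|$. By \eqref{eq:B},
\begin{equation}\label{eq:decay}
 \frac{d|u|^2}{d\varphi}\le-|\Gamma|\bigl(|u|^2-\tfrac18|u||q|\bigr).
\end{equation}
For $|u|\ge1/4$ the right side is at most $-c\gamma|u|^2$. With
\eqref{eq:small}, this keeps a solution starting in
$\strip_{1/8}\times\disc$ inside $\strip_{3/16}\times\disc$ for the whole
swing. So $G,U,f$ are holomorphic, and
$|U|\le\max\{\frac14,e^{-c\gamma}|u|\}$. The real flow preserves
orientation and $u\mapsto-u$ reverses it, so $\det P'<0$. This proves
(H2) with $\sigma=c\hat\gamma$.

The right side of \eqref{eq:decay} is also at most
$|\Gamma|(|q|^2-|u|^2)/2$. Integration gives
$\int|u|^2|q|^{-1}d\varphi\le C(1+1/\gamma)$. By \eqref{eq:z},
\begin{equation}\label{eq:upper}
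 \int_{-\pi/2}^{\pi/2}\frac{|z|^2}{|q|}\,d\varphi\le\frac{C}{1+\gamma^2}.
\end{equation}

\subsection{Progress per swing}

We compare $\xi$ with a function of $V$. Let
$\varrho=(1+A^2y^2/\nu)^{1/2}$, so that $R=\sqrt{2V}=2p\varrho$, and put
$\eta=\log(2/R-1)$. Since $1-p\varrho=A^2(1+O(|y|^2/\nu))$,
\[
 \eta-\xi=\log\frac{1-p\varrho}{A^2\varrho}=O(|y|^2/\nu).
\]
At a turning point $H=0$, so $|y|\le C\min\{\gamma,1/\gamma\}$ and
$|\eta-\xi|\le C\eps$, where $\eps=1/N=\kappa/(1+\gamma^2)$. By
\eqref{eq:Vdot},
\begin{equation}\label{eq:eta}
 \frac{d\eta}{d\varphi}
 =\frac{\kappa z^2}{D\Omega}\,\frac{A^2}{\varrho^2(1-p\varrho)}
 =\frac{\kappa z^2}{Dq}\bigl(1+O(1/\nu)\bigr).
\end{equation}
With \eqref{eq:upper}, this gives $|G|\le C\eps$.

Now consider a real swing. On $[0,\pi/3]$ we have $q\ge1/2$, so
$|dy/d\varphi|\le C\gamma|z|$. For $\varphi\in[0,\pi/12]$, whatever the
value of $A$,
\[
 H(\varphi)\ge2\cos\tfrac\pi{12}\cos\tfrac\pi6>1.67,\qquad
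 H(\varphi+\tfrac\pi4)\le\sqrt2 .
\]
Since $H=y-z$,
\[
 \tfrac14\le|z(\varphi)|+|z(\varphi+\tfrac\pi4)|
   +C\gamma\int_0^{\pi/3}|z| .
\]
Averaging over $\varphi\in[0,\pi/12]$ gives
$\int_0^{\pi/3}|z|\ge c/(1+\gamma)$. By Cauchy--Schwarz and
\eqref{eq:eta}, $\eta$ increases by at least $c\eps$ during the swing.
Summing over swings gives $\xi_n-\xi_0\ge(cn-C)\eps$, which completes
(H1).

\subsection{Increment of the predictor}

In swing coordinates, \eqref{eq:Jdot} becomes
\begin{equation}\label{eq:Jphi}
 \nu\frac{dJ}{d\varphi}
 =\frac{4A^3p\,qz\sin\varphi}{D\Omega}\,(\kappa H-2\beta q\sin\varphi).
\end{equation}
The quantities $z$, $\kappa z$ and $q/\Omega$ are bounded, so the right
side is $O(w(\re\xi))$. This proves the first part of (H3) and the bound
on the variation of $J$. For $\gamma\ge1$ it also proves the second part,
since then $\sigma\asymp1$.

For $\gamma<1$ we have $z=-H+O(\gamma)$, $q/\Omega=1+O(\gamma)$ and
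$\kappa\le\gamma$. The right side of \eqref{eq:Jphi} is then
\[
 8\beta A^3p\,qH\sin^2\varphi/D+O(\gamma w(\re\xi)).
\]
The first term depends only on $(\xi,\varphi)$. It is holomorphic in $\xi$
and is $O(w(\re\xi))$ on $\strip_{1/4}$. By Cauchy's estimate and
\eqref{eq:small}, replacing $\xi$ by its initial value changes it by
$O(\gamma w(\re\xi))$. Hence $f(\xi,u)$ differs from a function of $\xi$
alone by $O(\gamma w(\re\xi))$. This proves (H3) and completes the proof
of Lemma~\ref{lem:map}. \hfill$\square$

\end{document}
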